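# The Cost of the Log-Flow Input in Koopman Bilinearization of Thermally Coupled Heating Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Buildings heated by radiators admit bilinear Koopman models whose inputs are the time derivatives of the logarithmic flows. A recent construction of this kind uses few observables per zone, but treats the wall temperatures as known signals. We study the cost of keeping the walls as states. At fixed accuracy, this cost is governed by an index $R$ that sums the step responses which the emitters produce individually in one zone. If the flow range is sufficiently wide and hydraulically feasible, every predictor that is affine in its lifted state and driven by log-flow inputs needs $e^{\Omega(\sqrt R)}$ observables, whatever its dictionary. A bilinear model matches this bound up to a logarithmic factor in the exponent and a factor polynomial in the building size. For a family of well-insulated $n$-zone buildings with polynomial horizon and flow range, the least dimension is $\exp(n^{1/2+o(1)})$. The logarithm in the input is responsible: with the derivatives of the flows themselves as inputs, the same buildings have bilinear models of polynomial dimension. Finally, for every fixed connected building and horizon, the least log-flow dimension for error $\delta\to0$ is $(\log(1/\delta))^{n+o(1)}$.

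## I. INTRODUCTION

Predictive control of hydronic heating requires a model of how valve decisions affect room temperatures. The heat delivered by an emitter is nonlinear in its flow, and the emitters interact both through the pump and through the walls. Chanfreut et al. [1] address the nonlinearity by taking the derivatives of the log-flows as inputs. They obtain an exact infinite-dimensional bilinear model, and truncate it to $3(\bar P+1)$ observables per zone, where $\bar P$ is the truncation order.

This linear growth in the number of zones rests on treating the wall temperatures as exogenous [1, Assumption 1], which decouples the zones thermally. With the walls as states, closing the dictionary produces products of flows from different zones. It is then unclear whether a better dictionary can keep the model small, and whether the choice of input matters.

Existing obstructions concern exact embeddings [1, Remark 3], [2], [3] or a fixed dictionary [4]. Kolmogorov widths have been used to study model reduction of linear and bilinear systems [5], [6]. To our knowledge, these results neither determine the dimension needed for a coupled building nor separate two input reparameterizations of one plant. The contributions of this paper are the following:

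1. For a wide, hydraulically feasible flow range, we prove that log-flow inputs require $e^{\Omega(\sqrt R)}$ observables for an error of 2% of the supply-temperature range. The bound covers every dictionary and every predictor that is affine in the lifted state (Proposition 1).
2. For every building, we construct a log-flow bilinear model that attains the exponent $\sqrt R$ up to logarithmic factors, with a polynomial prefactor (Proposition 2).
3. We show that dropping the logarithm gives a bilinear model of dimension polynomial in the building size, the normalized horizon and the inverse error, with logarithmic dependence on the largest flow (Proposition 3). This yields a superpolynomial separation between the two inputs (Corollary 2).
4. For every fixed connected building with $n$ zones and a feasible flow range, we prove that both inputs need dimension at least $(\log(1/\delta))^{n-o(1)}$ as the error $\delta$ vanishes. Log-flow models attain this exponent (Proposition 4).

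Several ideas come from elsewhere. Bounding dimension by the rank of a past–future matrix is classical [7]. The proof of Proposition 1 adapts Razborov's trace-norm argument for set disjointness [8], a problem also used to bound the memory of recurrent models [9]. Proposition 2 uses approximate inclusion–exclusion [10], [11] and the approximate degree of the OR function [12], [13]. Proposition 3 uses random Fourier features [14], which already serve as Koopman dictionaries, e.g., in [15]. Here they are attached to random paths of heat, which gives a recursive model that is accurate for all admissible inputs simultaneously.

Section II sets up the model. Section III proves the lower bound, and Section IV gives the constructions. Section V works out a family of buildings, and Section VI concludes. The longer proofs are in the Appendix.

## II. MODELING

### A. Thermal model

Stack the temperatures of the $n$ zones and of the walls in $T\in\mathbb R^{n_s}$, zones first. The heat balances of [1, Sec. II], with the walls as states, read

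$$\dot T=AT+Q(m)(u\mathbf 1-T)+w. \tag{1}$$

Here $u$ is the supply temperature, $m\in\mathbb R^n$ holds the mass flows, and $w$ collects weather and internal gains. The matrix $A$ has nonnegative off-diagonal entries and nonpositive row sums. The matrix $Q(m)$ is diagonal, vanishes on the walls, and has zone entries

$$q_i(m_i)=b_ic_i\big(1-\gamma(m_i/c_i)\big),\qquad \gamma(x)=1-x(1-e^{-1/x}),$$

where $b_i,c_i>0$ and $\gamma(0)=1$. Since $\gamma''(x)=x^{-3}e^{-1/x}$ and $\gamma(\infty)=0$, the function $\gamma$ is convex and strictly decreasing. Also, $1-\gamma(x)\le x$.

The limits are $0<\underline m_i\le m_i\le\overline m_i$, with $\underline m_i<\overline m_i$, and $\underline u\le u\le\underline u+\Delta$, with $\Delta>0$. The horizon is $H>0$. We write

$$\lambda=\max_j(|A_{jj}|+b_jc_j),\qquad \mathrm{NTU}_{\max}=\max_i c_i/\underline m_i,$$

with $b_jc_j=0$ for walls. Logarithms are natural, and $C$ denotes an absolute constant unless stated otherwise.

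**Assumption 1:** *The pump can realize every flow vector within the limits.*

This standing assumption is needed only for the lower bounds. If it fails, they can be applied to a feasible sub-box.

### B. Input reparameterizations and lifted models

The inputs are $v=\dot\mu$ and $v_T=\dot u$. We compare the *log-flow input* of [1], where $\mu_i=\log m_i$, with the *flow input*, where $\mu_i=m_i$. Data are admissible if $\mu$ and $u$ are Lipschitz in time and respect the limits, and $w$ is integrable. As in [1], no rate limits are imposed.

A *lifted predictor* of dimension $N$ has an arbitrary lifting $z(0)=\psi(T(0),m(0),u(0))\in\mathbb R^N$ and predicts

$$\hat T_j(t)=\ell^\top z(0)+\ell_0 \tag{2}$$

for each zone $j$. The coefficients $\ell,\ell_0$ may depend arbitrarily on $j$, $t$ and the signals $\tilde u=(v,v_T,w)$. A *bilinear model* is the special case $\dot z=A_0z+\sum_k\tilde u_kA_kz$ with a constant linear output map. Lifted linear models and input-scheduled linear models also have the form (2).

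The deviation $\theta=T-u\mathbf 1$ satisfies

$$\dot\theta=(A-Q(m))\theta+f,\qquad f=uA\mathbf 1+w-v_T\mathbf 1. \tag{3}$$

We measure the data by $V=\|\theta(0)\|_\infty+\int_0^H\|f\|_\infty\,dt$. A predictor is *$\delta$-accurate* if its error is at most $\delta V$ for all zones, all $t\le H$ and all admissible data. For $\delta\in(0,1/2]$, let $N_{\log}(\delta)$ and $N_{\rm flow}(\delta)$ be the least dimensions of $\delta$-accurate bilinear models with the two inputs.

**Remark 1:** *If the conductances $q_i$ are themselves the inputs, (3) is already bilinear, as in standard building models [16]. The flows are then not observables, and the pump constraint is nonlinear in the inputs. Our results concern rate inputs as in [1].*

### C. Redundancy index and path representation

For a constant $m\ge0$, let $\sigma(m)$ be the value at time $H$ of the step response $\dot\sigma=A\sigma+Q(m)(\mathbf 1-\sigma)$, started at zero. Define the *redundancy index*

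$$R=\max_{j\le n}\ \sum_{i=1}^n\sigma_j(\overline m_ie_i). \tag{4}$$

The $i$th term is the response of zone $j$ when only emitter $i$ is open. Exogenous walls correspond to a diagonal $A$, for which $R\le1$.

We use the standard uniformization of (3). The matrix $W(m)=I+(A-Q(m))/\lambda$ is nonnegative with row sums at most one. Consider a random path $X_0=j,X_1,\dots$, whose law does not depend on the flows. From node $i$, one step

- moves to node $l\ne i$ with probability $A_{il}/\lambda$;
- leaves the building permanently with probability $-(A\mathbf 1)_i/\lambda$;
- stays and makes a *contact* with emitter $i$ with probability $b_ic_i/\lambda$;
- stays without a contact otherwise.

Let $\beta_r(m)=\gamma(m_i/c_i)$ if step $r$ is a contact with emitter $i$, and $\beta_r(m)=1$ otherwise. Set $e_{X_k}=0$ once the path has left. Conditioning on successive steps gives

$$e_j^\top W(m^1)\cdots W(m^k)=\mathbb E_j\big[\beta_1(m^1)\cdots\beta_k(m^k)\,e_{X_k}^\top\big]. \tag{5}$$

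Let the steps occur at the times of an independent Poisson process of rate $\lambda$, and let $\nu$ be their number in $[0,H]$. Variation of constants gives $\sigma=\sum_{k\ge0}\mathbb P(\nu>k)\,W^kQ\mathbf 1/\lambda$. The $j$th entry of $W^kQ\mathbf 1/\lambda$ is $\mathbb E_j[\beta_1\cdots\beta_k(1-\beta_{k+1})]$, so the sum telescopes to

$$\sigma_j(m)=1-\mathbb E_j\prod_{r\le\nu}\beta_r(m). \tag{6}$$

In particular, $\sigma_j(m)$ lies in $[0,1]$ and is nondecreasing in $m$, and $R\le n$.

Declare each contact with emitter $i$ *successful*, independently, with probability $1-\gamma(\overline m_i/c_i)$. Let $S$ be the number of emitters with a success in $[0,H]$. Suppose that the emitters in a set $U$ are at maximal flow and all others have zero flow. By (6), $\sigma_j$ is then the probability that some emitter in $U$ has a success. Hence $\mathbb E_jS=\sum_i\sigma_j(\overline m_ie_i)$.

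**Lemma 1 (Moments):** *For every node $j$ and integer $p\ge0$, $\mathbb E_j\binom Sp\le R^p$.*

*Proof.* For $p=1$ and a zone, this is (4). A path started at a wall makes no contact before it reaches a zone, so the strong Markov property extends the bound to walls.

For $p>1$, classify the $p$-subsets of successful emitters by the member $i$ whose first success is earliest. The other members have a success in the remaining time, which is at most $H$. By induction and the strong Markov property, the conditional expected number of choices for them is at most $R^{p-1}$. Summing over $i$ gives the bound $R^{p-1}\mathbb E_jS\le R^p$. ∎

## III. LOWER BOUND FOR THE LOG-FLOW INPUT

A log-flow input multiplies the initial flow. With a wide flow range, an emitter is therefore effective only if its initial flow is high *and* the input raises it. The zone temperature reveals whether this happens for some emitter, which is a set-disjointness question. The next assumption quantifies the range.

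**Assumption 2:** *For the geometric-mean flows $m^\circ_i=(\underline m_i\overline m_i)^{1/2}$, every zone satisfies $\sigma_j(m^\circ)\le1/20$.*

A sufficient condition is $b_im_i^\circ H\le1/20$ for all $i$.

**Proposition 1 (Dictionary-independent bound):** *Let Assumptions 1 and 2 hold, and fix any $T(0)$ and $w$. Suppose that a lifted predictor with the log-flow input has error at most $\Delta/50$ in every zone at time $H$, for all admissible flows and for $u\equiv\underline u$ and $u\equiv\underline u+\Delta$. Then*

$$N+1\ \ge\ \tfrac13\,e^{\sqrt R/5}.$$

The proof uses a case of the classical two-constants theorem.

**Lemma 2 (Slit disc):** *Let $F$ be holomorphic near the closed unit disc, with $|F|\le b$ on the disc and $|F|\le a$ on $[0,1]$, where $0<a\le b$. Then, for $|z|<1$,*

$$|F(z)|\le a\,(b/a)^{\frac4\pi\arctan\sqrt{|z|}}.$$

*Proof.* On the upper half-disc, $\log|F(\zeta^2)|$ is subharmonic. The harmonic function $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}$ equals $0$ on the diameter and $1$ on the arc, and is at most $\frac4\pi\arctan|\zeta|$. Apply the maximum principle. ∎

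*Proof of Proposition 1.* The claim is trivial for $R\le3/2$, so let $R>3/2$. Fix a zone $j$ attaining (4).

*Step 1: A matrix of low rank.* Put $h_i=\frac12\log(\overline m_i/\underline m_i)$. For $x,y\in\{0,1\}^n$, start from $\mu_i(0)=\log\underline m_i+h_ix_i$. Raise each $\mu_i$ linearly by $h_iy_i$ during $[0,\tau]$, and then hold it. The final flow $m_i(x,y)$ equals $\overline m_i$ if $x_i=y_i=1$, and is at most $m_i^\circ$ otherwise.

Run this experiment with both supply temperatures, subtract the temperatures of zone $j$ at time $H$, and divide by $\Delta$. For the plant, the result tends to $\sigma_j(m(x,y))$ as $\tau\to0$. For the predictor, call the result $\hat\sigma(x,y)$.

The inputs depend only on $y$, and the two lifted initial states depend only on $x$. By (2), the matrix $\hat\sigma$ has rank at most $N$. Since $2/50<1/24$, a small enough $\tau$ gives

$$|\hat\sigma(x,y)-\sigma_j(m(x,y))|\le1/24\quad\text{for all }x,y. \tag{7}$$

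*Step 2: A bounded polynomial.* Let the pairs $(x_i,y_i)$ be independent, with Bernoulli$(1/3)$ marginals and $\mathbb P(x_i=y_i=1)=s\in[0,1/3]$. Write $\rho=(9s-1)/2\in[-1/2,1]$, and let $\pi$ be the law of $x$. The joint law is

$$\sqrt{\pi(x)\pi(y)}\;O_\rho^{\otimes n}(x,y),\qquad O_\rho=o_0o_0^\top+\rho\,o_1o_1^\top,$$

where $o_0=(\sqrt2,1)^\top/\sqrt3$ and $o_1=(-1,\sqrt2)^\top/\sqrt3$ are orthonormal. Define

$$G(x,y)=\sqrt{\pi(x)\pi(y)}\,\big(\tfrac58-\hat\sigma(x,y)\big),\qquad F(\rho)=\operatorname{tr}\big(G\,O_\rho^{\otimes n}\big).$$

Then $F$ is a polynomial, equal to $\frac58-\mathbb E\hat\sigma$ on $[-1/2,1]$.

For complex $|\rho|\le1$, the matrix $O_\rho^{\otimes n}$ has operator norm one. The matrix $G$ has rank at most $N+1$ and, by (7), Frobenius norm at most $2/3$. Bounding its trace norm gives

$$|F(\rho)|\le\tfrac23\sqrt{N+1},\qquad|\rho|\le1. \tag{8}$$

*Step 3: A steep drop.* At $s=0$, all final flows are at most $m^\circ$. Assumption 2 and (7) give

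$$F(-\tfrac12)\ge\tfrac58-\tfrac1{20}-\tfrac1{24}=\tfrac8{15}.$$

Now let $s\ge s_1:=1/(2R)$. Each emitter is at maximal flow independently with probability $s$. Monotonicity of $\sigma_j$, Bonferroni's inequality and Lemma 1 yield

$$\mathbb E\,\sigma_j(m(x,y))\ge1-\mathbb E_j(1-s_1)^S\ge s_1R-s_1^2R^2=\tfrac14.$$

Together with $\sigma_j\le1$ and (7), this shows that $|F|\le5/12$ on $[\rho_1,1]$, where $\rho_1=(9s_1-1)/2<1$.

*Step 4: Conclusion.* The disc automorphism $\rho\mapsto(\rho-\rho_1)/(1-\rho_1\rho)$ maps $[\rho_1,1]$ onto $[0,1]$. It maps $-1/2$ to a point of modulus $6s_1/(1+3s_1)\le3/R$. Lemma 2 and (8) give

$$\tfrac{32}{25}\le\big(\tfrac85\sqrt{N+1}\big)^{\frac4\pi\sqrt{3/R}}.$$

The claim follows because $25/64>1/3$ and $\pi\log(32/25)/(2\sqrt3)>1/5$. ∎

**Remark 2:** *The experiment changes the flows only once. With a jump in place of the ramp, the proof also covers sampled lifted models, such as the exact discretization in [1], when $H$ is a multiple of the sampling time.*

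## IV. BILINEAR MODEL DESIGN

Both constructions replace the expectation in (5) by finitely many paths. Throughout, let

$$D=\lceil2\lambda H+\log(8/\delta)\rceil\ge3.$$

Then $\mathbb P(\nu>D)\le e^{-D}\,\mathbb Ee^\nu\le\delta/8$.

### A. From paths to bilinear dynamics

An *exponential sum* is a finite sum of terms $a_\eta e^{\eta^\top\mu}$, with $a_\eta\in\mathbb C$ and exponents $\eta\in\mathbb C^n$. A *chain* consists of exponential sums $\hat\beta_1,\dots,\hat\beta_D$ and real row vectors $r_0,\dots,r_D$ of length $n_s$. Its *word* of length $k\le D$ is

$$\operatorname{Re}\big[\hat\beta_1(\mu^1)\cdots\hat\beta_k(\mu^k)\big]\,r_k,$$

and longer words are zero. Let $Z_0=\{0\}$, and let $Z_k$ consist of the sums of an element of $Z_{k-1}$ and an exponent of $\hat\beta_k$. The *size* of the chain is $\sum_{k=0}^D|Z_k|$.

**Lemma 3 (Realization):** *Fix a zone $j$, a nondecreasing sequence $(\delta_k)_{k\ge0}$, and chains of total size $\Sigma$. Suppose that the sum of their words of length $k$ is within $\delta_k$ of (5) in the 1-norm, for all $k$ and all admissible $m^1,\dots,m^k$. Then a bilinear model of dimension at most $6\Sigma$ predicts $T_j$ on $[0,H]$ with error at most $\mathbb E[\delta_\nu]V$.*

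*Proof.* The transition matrix of (3) from time $s$ to time $t$ is

$$e^{-\lambda(t-s)}\sum_{k\ge0}\lambda^k\int_{t>t_1>\dots>t_k>s}W(m(t_1))\cdots W(m(t_k))\,dt_1\cdots dt_k. \tag{9}$$

To each chain, associate the cascade

$$\dot y_k=\lambda(\hat\beta_{k+1}(\mu)y_{k+1}-y_k)+r_kf,\qquad y_k(0)=r_k\theta(0),$$

for $0\le k\le D$, with the $y_{D+1}$ term omitted. The sum of $\operatorname{Re}y_0$ over the chains has the same variation-of-constants formula as $\theta_j$, with the $j$th row of each product in (9) replaced by the sum of the words. The $k$th term of (9) has total weight equal to a Poisson probability with mean $\lambda(t-s)\le\lambda H$. Since $\delta_k$ is nondecreasing, the error is at most $\mathbb E[\delta_\nu]V$.

For $\zeta\in Z_k$, set $\phi_\zeta=e^{\zeta^\top\mu}$, $\vartheta_\zeta=\phi_\zeta u$ and $\chi_{k,\zeta}=\phi_\zeta y_k$. Writing $\hat\beta_{k+1}=\sum_\eta a_\eta e^{\eta^\top\mu}$, we obtain

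$$\begin{aligned}
\dot\phi_\zeta&=(\zeta^\top v)\phi_\zeta,\qquad\dot\vartheta_\zeta=(\zeta^\top v)\vartheta_\zeta+v_T\phi_\zeta,\\
\dot\chi_{k,\zeta}&=(\zeta^\top v-\lambda)\chi_{k,\zeta}+\lambda\sum_\eta a_\eta\chi_{k+1,\zeta+\eta}+r_k\big(A\mathbf 1\,\vartheta_\zeta+(w-v_T\mathbf 1)\phi_\zeta\big).
\end{aligned}$$

These equations are closed and bilinear, and their initial values are functions of $(T(0),m(0),u(0))$. Take real and imaginary parts. The output is $\vartheta_0$ plus the sum of $\operatorname{Re}\chi_{0,0}$ over the chains. ∎

The next lemma selects the paths. It is applied to words, which depend on finitely many flow values. Lemma 3 then gives accuracy for all flow trajectories.

**Lemma 4 (Sampling):** *Let $G_0(x),\dots,G_D(x)$ be random real rows of length $n_s$, indexed by $x\in[0,1]^{nD}$. Suppose that $\|G_k(x)\|_1\le1$ and $\|G_k(x)-G_k(x')\|_1\le\Lambda\|x-x'\|_\infty$, with $\Lambda\ge1$. Then there are*

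$$K\le Cn_sD\delta^{-2}\log(2\Lambda/\delta)$$

*outcomes whose average is within $\delta/8$ of $\mathbb EG_k(x)$ in the 1-norm, for all $k$ and $x$.*

*Proof.* Draw $K$ independent outcomes. Fix $k$, $x$ and a sign vector in $\{\pm1\}^{n_s}$. By Hoeffding's inequality, the deviation paired with this sign vector exceeds $\delta/16$ with probability at most $e^{-K\delta^2/512}$.

Take a grid of spacing at most $\delta/(32\Lambda)$. There are at most $(D+1)2^{n_s}(32\Lambda/\delta+2)^{nD}$ such events on the grid, so for a $K$ of the stated order some draw avoids them all. Passing from the grid to an arbitrary $x$ adds at most $\delta/16$. ∎

### B. The log-flow input

**Proposition 2 (Matching construction):** *For every building (1) and $\delta\in(0,1/2]$,*

$$N_{\log}(\delta)\le n\,n_s\,(D+\mathrm{NTU}_{\max})^{C\sqrt{R+1}\,\log(1/\delta)}.$$

*Each observable is a constant multiple of $1$, $u$ or some $T_l-u$, times a monomial in the reciprocal flows of at most $C\sqrt{R+1}\log(1/\delta)$ zones.*

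The proof is in Appendix A. The dictionary is thus of the same type as in [1], but each monomial may involve several zones.

**Corollary 1:** *Under Assumptions 1 and 2, and if $H\|A\mathbf 1\|_\infty\le1$,*

$$\tfrac15\sqrt R-2\le\log N_{\log}(\tfrac1{100})\le2\log n_s+C\sqrt{R+1}\,\log(\lambda H+\mathrm{NTU}_{\max}+2).$$

*Proof.* In Proposition 1, take $T(0)=\underline u\mathbf 1$ and $w=-\underline uA\mathbf 1$. All experiments then have $V\le2\Delta$, so a $\frac1{100}$-accurate model has error at most $\Delta/50$. The upper bound is Proposition 2. ∎

### C. The flow input

In the flow coordinate, convexity of $\gamma$ makes each factor in (5) an average of exponentials of modulus one.

**Proposition 3 (Polynomial dimension):** *Let $\kappa=\max\{1,\max_i\overline m_i/c_i\}$. For every building (1) and $\delta\in(0,1/2]$,*

$$N_{\rm flow}(\delta)\le C\,n\,n_sD^2\delta^{-2}\log(D\kappa/\delta).$$

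*This remains true if the minimum flows are zero.*

*Proof.* Pólya's criterion [17, Sec. 3.3] states that an even continuous function is a characteristic function if it equals one at zero, is convex on $(0,\infty)$, and vanishes at infinity. Hence there is a real random variable $\xi$ with $\mathbb Ee^{\mathrm i\xi x}=\gamma(|x|)$. The standard tail inequality for characteristic functions gives

$$\mathbb P(|\xi|>2/a)\le\frac1a\int_{-a}^a(1-\gamma(|x|))\,dx\le a,\qquad a>0.$$

Fix a zone $j$. Draw a path from $j$ and, independently, $D$ independent copies $\xi_1,\dots,\xi_D$ of $\xi$. Put $\hat\beta_r=e^{\mathrm i\xi_rm_i/c_i}$ if step $r$ is a contact with emitter $i$, and $\hat\beta_r=1$ otherwise.

Let $\mathcal E$ be the event that $|\xi_r|\le16D/\delta$ for all $r$. Its complement has probability at most $\delta/8$. Define

$$G_k=1_{\mathcal E}\operatorname{Re}\big[\hat\beta_1(m^1)\cdots\hat\beta_k(m^k)\big]e_{X_k}^\top.$$

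Without the indicator, the mean of $G_k$ is exactly (5). With it, the mean is within $\delta/8$ of (5).

In the variables $m_i^r/\overline m_i\in[0,1]$, Lemma 4 applies with $\Lambda=16D^2\kappa/\delta$. Each of the $K$ selected outcomes defines a chain with $r_k=1_{\mathcal E}e_{X_k}^\top/K$. Every $\hat\beta_r$ is a single exponential, so each chain has size $D+1$.

Lemma 3 applies with $\delta_k=\delta/4+1_{k>D}$, and $\mathbb E\delta_\nu\le\delta$. Stacking the models of the $n$ zones gives dimension at most $6nK(D+1)$. ∎

**Remark 3:** *The pump constraint [1, Eq. (40)] is linear in $m_i^2$ and $M^2$, where $M=\sum_im_i$. Under the flow input, the $2n+2$ observables $1$, $m_i$, $m_i^2$ and $M^2$ have closed bilinear dynamics. Adding them makes this constraint exactly linear in the lifted state, without the chord approximation of [1].*

### D. High accuracy

Proposition 1 is informative only for large $R$. The next result applies to every connected building. In particular, it shows that the bound in Proposition 3 cannot be made polynomial in $\log(1/\delta)$ with an exponent independent of $n$.

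**Proposition 4 (Exponent at high accuracy):** *Let Assumption 1 hold and let $A$ be irreducible. There are constants $c',C'>0$, depending on the building, the limits and $H$, such that for all sufficiently small $\delta$, with $L=\log(1/\delta)$,*

$$\min\{N_{\log}(\delta),N_{\rm flow}(\delta)\}\ge c'(L/\log L)^n,\qquad N_{\log}(\delta)\le C'L^n.$$

*The lower bound holds for all $\delta$-accurate lifted predictors.*

The proof is in Appendix B.

## V. ANALYTICAL CASE STUDY

Take any connected undirected graph of zones and walls, with unit heat capacities and conductances. Let $\mathcal L$ be its Laplacian, and let $r\le n_s-1$ be the largest effective resistance between two nodes. Set

$$H=n_s(r+2),\qquad A=-\mathcal L-E,\qquad b_i=c_i=\overline m_i=1,\qquad\underline m_i=(20H)^{-2}.$$

The diagonal matrix $E$, with $0\le E_{jj}\le1/H$, models the envelope losses. The pump is sized so that Assumption 1 holds.

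**Corollary 2 (Separation):** *For any sequence of such buildings with $n_s=O(n)$ and any fixed $\delta\le1/100$,*

$$e^{\Omega(\sqrt n)}\le N_{\log}(\delta)\le e^{O(\sqrt n\log n)},\qquad N_{\rm flow}(\delta)\le n^{O(1)}.$$

*If the node degrees and $r$ are bounded, then $H=O(n)$ and $N_{\rm flow}(\delta)=O(n^4\log n)$.*

*Proof.* Assumption 2 holds because $m_i^\circ=1/(20H)$. We claim that $R\ge n/5$.

Let $q=q_i(1)=1-e^{-1}>1/2$. For any vector $x$ and node $j$, we have $(x_j-x_i)^2\le r\,x^\top\mathcal Lx$. The Cauchy–Schwarz inequality then gives

$$x_j^2\le(r+2)\,(x^\top\mathcal Lx+qx_i^2).$$

Summing over $j$ shows that the least eigenvalue of $\mathcal L+qe_ie_i^\top$ is at least $1/H$.

For $E=0$, we have $\mathbf 1-\sigma(e_i)=e^{-H(\mathcal L+qe_ie_i^\top)}\mathbf 1$. The average of $\sigma_j(e_i)$ over all nodes is therefore at least $1-e^{-1}$. For general $E$,

$$\sigma(e_i)=\int_0^He^{-t(\mathcal L+E+qe_ie_i^\top)}\,q\,e_i\,dt,$$

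so by entrywise comparison the losses reduce each entry by a factor of at most $e$. Summing over $i$ and using Lemma 1 with $p=1$ gives $R\ge n(1-e^{-1})/e\ge n/5$.

Finally, $R\le n$, and $\lambda$, $H$ and $\mathrm{NTU}_{\max}$ are polynomial in $n$. The bounds follow from Corollary 1 and Propositions 2 and 3. If the degrees and $r$ are bounded, then $D=O(n)$. ∎

These are scaling laws. A large $R$ requires good insulation, a long horizon and emitters able to heat many rooms. Proposition 1 gives no useful numerical bound for the 20-zone example of [1], and we have not tested the constructions in closed loop.

## VI. CONCLUSION AND FUTURE WORK

Once the walls are states, the compactness of the lifting in [1] cannot in general be recovered by a better dictionary. For wide flow ranges and fixed accuracy, the logarithm of the least log-flow dimension grows as $\sqrt R$, up to logarithmic terms. Using the flow itself as the integrated variable gives polynomial dimension. At high accuracy, both inputs require a power of $\log(1/\delta)$ that grows with the number of zones.

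It remains open whether the logarithmic factor in Corollary 2 can be removed, and which other valve coordinates admit polynomial models. Our lower bounds also leave open what nonlinear output maps can achieve.

## APPENDIX

### A. Proof of Proposition 2

We use the following result [12], [13, Theorem 1], in its symmetrized form. For an integer $B\ge2$ and $\eta\in[2^{-B},1/3]$, there is a real polynomial $p$ of degree at most $\min\{B,\,C\sqrt{B\log(1/\eta)}\}$ such that

$$|p(s)-1_{s=0}|\le\eta,\qquad s=0,1,\dots,B. \tag{10}$$

**Lemma 5 (Approximate inclusion–exclusion):** *Let $\mathcal I$ be a finite set, $\bar Y\ge1$ and $\eta\in(0,1/3]$. There is a multilinear polynomial in $(\Gamma_i)_{i\in\mathcal I}$, of degree at most*

$$C\sqrt{\big(\bar Y+\log(1/\eta)\big)\log(1/\eta)},$$

*that is within $2\eta$ of $\prod_i\Gamma_i$ whenever $\Gamma\in[0,1]^{\mathcal I}$ and $\sum_i(1-\Gamma_i)\le\bar Y$.*

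*Proof.* Take $B=\lceil8\bar Y+\log_2(1/\eta)\rceil$ and $p$ as in (10). For $k\le B$, the $k$th forward difference of $p$ at zero has modulus at most $2^{k+1}$. Newton's formula gives $|p(s)|\le2\cdot3^s$ for every integer $s\ge0$.

Let $Z$ be a sum of independent Bernoulli variables with means $1-\Gamma_i$. Then $\mathbb Ep(Z)$ is multilinear in $\Gamma$, of degree at most $\deg p$, and $\mathbb P(Z=0)=\prod_i\Gamma_i$. These two quantities differ by at most

$$\eta+\mathbb E\big[2\cdot3^Z\,1_{Z>B}\big]\le\eta+2^{-B}\,\mathbb E6^Z\le\eta+2^{-B}e^{5\bar Y}\le2\eta.\qquad∎$$

To prove Proposition 2, fix a zone $j$.

*Step 1: Discard paths that contact too many emitters.* Let $Y_k$ be the conditional expected number of emitters with a success in the first $k$ steps, given the path and its contacts. This number is nondecreasing in $k$.

With $a=1/(2R+2)$, Jensen's inequality and Lemma 1 give

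$$\mathbb E_j(1+a)^{Y_\nu}\le\mathbb E_j(1+a)^S\le\sum_{p\ge0}(aR)^p\le2.$$

Put $\bar Y=3(R+1)\log(16/\delta)$. Since $\log(1+a)\ge2a/3$, it follows that $\mathbb P_j(Y_\nu>\bar Y)\le\delta/8$. Define

$$G_k=1_{Y_k\le\bar Y}\,\beta_1(m^1)\cdots\beta_k(m^k)\,e_{X_k}^\top.$$

Its mean is within $\mathbb P_j(Y_k>\bar Y)$ of (5). Apply Lemma 4 in the variables $\gamma(m_i^r/c_i)\in[0,1]$, with $\Lambda=D$. This selects $K$ paths, with an additional error of at most $\delta/8$.

*Step 2: Truncate the emitter characteristic.* Let $J$ be the least odd integer that is at least $\max\{6\,\mathrm{NTU}_{\max},\log_2(8D/\delta)\}$. For $t=c_i/m_i$, set

$$\hat\gamma=1-\sum_{p=0}^J\frac{(-t)^p}{(p+1)!}.$$

Since $J$ is odd, the Lagrange remainder for $e^{-t}$ gives

$$0\le\hat\gamma-\gamma\le\frac{t^{J+1}}{(J+2)!}\le\Big(\frac{et}{J+1}\Big)^{J+1}\le2^{-J}.$$

Moreover, $1-\gamma=(1-e^{-t})/t\ge e^{-t}\ge2^{-J}$, so $\gamma\le\hat\gamma\le1$. Replacing $\gamma$ by $\hat\gamma$ changes each $G_k$ by at most $D2^{-J}\le\delta/8$.

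*Step 3: Limit the number of interacting zones.* For a selected path, let $\mathcal I$ be the set of emitters contacted in its first $D$ steps. Given $k\le D$, let $\Gamma_i$ be the product of the factors $\hat\gamma$ from the contacts with emitter $i$ in the first $k$ steps.

Then $\Gamma_i\in[0,1]$. Since $\hat\gamma\ge\gamma(\overline m_i/c_i)$, we also have $\sum_i(1-\Gamma_i)\le Y_k$. When $Y_k\le\bar Y$, Lemma 5 with $\eta=\delta/16$ therefore replaces $\prod_{i\in\mathcal I}\Gamma_i$ by

$$\sum_{U\subseteq\mathcal I,\ |U|\le d}\alpha_U\prod_{i\in U}\Gamma_i,\qquad d\le C\sqrt{R+1}\,\log(1/\delta),$$

with error at most $\delta/8$. The coefficients $\alpha_U$ do not depend on $k$ or on the flows.

*Step 4: Assemble the model.* Form one chain for each selected path and each $U$. Its factor $\hat\beta_r$ is $\hat\gamma$ if step $r$ is a contact with an emitter in $U$, and is $1$ otherwise. Its rows are $r_k=\alpha_U1_{Y_k\le\bar Y}\,e_{X_k}^\top/K$.

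Each $\hat\gamma$ is a polynomial of degree $J$ in $e^{-\mu_i}=1/m_i$, so $|Z_k|\le(JD+1)^d$. There are at most $(D+1)^d$ sets $U$. Lemma 3 applies with

$$\delta_k=3\delta/8+\mathbb P_j(Y_k>\bar Y)+1_{k>D},\qquad\mathbb E\delta_\nu\le5\delta/8.$$

Stacking the zones gives dimension at most $6nK(D+1)^{d+1}(JD+1)^d$. Since $J\le C(D+\mathrm{NTU}_{\max})$ and $D\ge3$, this has the stated form. The description of the observables follows from the proof of Lemma 3. ∎

### B. Proof of Proposition 4

In this subsection, constants may depend on the building, the limits and $H$. We regard $q_i$ as a function of $\mu_i$ and write $B(\mu)=A-Q$. The first three steps prove the lower bound for either input.

*Step 1: Functions that the dictionary must approximate.* Choose $a>0$ and a compact box $\Omega$ with nonempty interior such that $\mu$ and all $\mu+ae_i$ are admissible for $\mu\in\Omega$. Put

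$$g_i(\mu_i)=q_i(\mu_i)-q_i(\mu_i+a)<0.$$

This function is not constant on any interval. Otherwise, by analyticity, it would be constant on a half-line, and $q_i$ would be unbounded.

Fix $w$, a constant $u$, and two initial temperature vectors that differ by $e_n$. Let $\mathcal W$ be the span of the $N$ components of the difference of their liftings, regarded as functions of $\mu=\mu(0)\in\Omega$.

Subtract the two predictions for zone 1, using fast ramps between the levels $\mu+\eta_r$, where $\eta_r\in\{0,ae_1,\dots,ae_n\}$. These inputs do not depend on $\mu$, and $V$ is bounded. By (2), every function

$$\mu\mapsto e_1^\top e^{\tau B(\mu+\eta_1)}\cdots e^{\tau B(\mu+\eta_l)}e_n,\qquad0\le l\tau\le H,$$

is within $C\delta$ of $\mathcal W$, uniformly on $\Omega$.

Fix an integer $P\ge2$ and put $k=n(P+1)$. For $p\in\{2,\dots,P+1\}^n$, define

$$E_i=e^{\tau B(\mu+ae_i)}-e^{\tau B(\mu)},\qquad F_p(\tau,\mu)=e_1^\top E_1^{p_1}\cdots E_n^{p_n}e_n.$$

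Expanding the product shows that $F_p(\tau,\cdot)$ is within $C2^k\delta$ of $\mathcal W$ for $\tau\in[0,H/k]$. Moreover, $F_p$ is entire in $\tau$, and $|F_p|\le C2^k$ for complex $|\tau|\le H/k$.

*Step 2: The leading Taylor coefficient.* Duhamel's formula gives

$$E_i=\tau g_i\int_0^1e^{\tau(1-s)B(\mu+ae_i)}\,e_ie_i^\top\,e^{\tau sB(\mu)}\,ds.$$

Thus $F_p$ equals $\tau^{|p|}g^p$, with $g^p=\prod_ig_i^{p_i}$, times an integral of a product of matrix entries. The diagonal entries in this product are $1+O(\tau)$.

There are $n-1$ off-diagonal entries, one from each zone $i<n$ to zone $i+1$. Let $d_i$ be the length of a shortest path between these zones in the graph of $A$. The corresponding entry is

$$\frac{\tau^{d_i}(s+1-s')^{d_i}}{d_i!}\,(A^{d_i})_{i,i+1}+O(\tau^{d_i+1}),$$

because diagonal terms do not contribute to shortest paths. Here $(A^{d_i})_{i,i+1}>0$. Since every $p_i\ge2$, different off-diagonal entries involve different integration variables $s,s'$.

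With $d=\sum_id_i$, the coefficient of $\tau^{|p|+d}$ in $F_p$ is therefore $c_0g^p$, where $c_0>0$ depends on neither $p$ nor $\mu$.

*Step 3: A dimension count.* In each side of $\Omega$, choose $P$ points at which $g_i$ takes equally spaced values spanning its range. Suppose that $N<P^n$. On the product grid there is then a real linear functional $\varphi$ that annihilates $\mathcal W$ and whose weights have 1-norm one.

The entire function $\tau\mapsto\varphi(F_p(\tau,\cdot))$ is bounded by $C2^k\delta$ on $[0,H/k]$ and by $C2^k$ on $|\tau|\le H/k$. Since $\frac4\pi\arctan\sqrt{1/2}<\frac45$, Lemma 2 bounds it by $C2^k\delta^{1/5}$ on $|\tau|=H/(2k)$. Cauchy's estimate and Step 2 give

$$|\varphi(g^p)|\le P^{CP}\delta^{1/5}.$$

The values of each $g_i$ on the grid are bounded, bounded away from zero, and separated by at least a constant times $1/P$. Apply tensor-product Lagrange interpolation to the signs of the weights of $\varphi$, divided by $\prod_ig_i^2$. This writes the sign function on the grid as $\sum_p\alpha_pg^p$, with $\sum_p|\alpha_p|\le P^{CP}$.

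Applying $\varphi$ yields $1\le P^{CP}\delta^{1/5}$. This is false when $P$ is the integer part of a sufficiently small multiple of $L/\log L$. Hence $N\ge P^n$ for that $P$.

*Step 4: The upper bound.* Write $Q(m)=\sum_{p\ge0}Q_p(m)$, where $Q_p$ is diagonal with zone entries $b_ic_i(-c_i/m_i)^p/(p+1)!$. Replace $Q$ in (3) by $\sum_p\tau^pQ_p$. The solution is entire in $\tau$ and, by Grönwall's inequality, bounded by $CV$ for $|\tau|\le2$.

Let $\theta^{(k)}$ be the sum of its Taylor coefficients of order at most $k$. Cauchy's estimate gives $\|\theta^{(P)}-\theta\|_\infty\le C2^{-P}V$, and

$$\dot\theta^{(k)}=A\theta^{(k)}-\sum_{p=0}^kQ_p(m)\theta^{(k-p)}+f,\qquad\theta^{(k)}(0)=\theta(0).$$

For $\alpha\in\mathbb N_0^n$ with $|\alpha|\le P$, take the variables $m^{-\alpha}$, $m^{-\alpha}u$ and $m^{-\alpha}\theta^{(P-|\alpha|)}$. Under the log-flow input, they satisfy closed bilinear equations, because multiplication by $m_i^{-p}$ shifts $\alpha$ to $\alpha+pe_i$. There are $(n_s+2)\binom{n+P}{n}$ such variables, and $P=O(L)$ suffices. ∎

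## REFERENCES

[1] P. Chanfreut, E. Shakhesi, M. Lazar, and M. Heemels, "Model predictive control of heating systems via Koopman-operator bilinearization," arXiv:2611.03105, 2026.

[2] X. Shang, M. Haseli, J. Cortés, and Y. Zheng, "On the existence of Koopman linear embeddings for controlled nonlinear systems," arXiv:2602.14537, 2026.

[3] N. Katayama and Y. Susuki, "On Lie-algebraic conditions for finite-dimensional Koopman bilinear embeddings of control-affine systems," arXiv:2611.20438, 2026.

[4] M. Kumar and S. Kargaran, "Prediction limits and Koopman closure of geometry-induced soft state abstractions," arXiv:2609.32652, 2026.

[5] B. Unger and S. Gugercin, "Kolmogorov $n$-widths for linear dynamical systems," arXiv:1806.09880, 2018.

[6] A. Zuyev, L. Feng, and P. Benner, "Estimates of the Kolmogorov $n$-width for nonlinear transformations with application to distributed-parameter control systems," arXiv:2403.06029, 2024.

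[7] M. Fliess, "Matrices de Hankel," *J. Math. Pures Appl.*, vol. 53, 1974.

[8] A. A. Razborov, "Quantum communication complexity of symmetric predicates," *Izvestiya: Mathematics*, vol. 67, no. 1, 2003.

[9] S. Arora et al., "Just read twice: Closing the recall gap for recurrent language models," arXiv:2407.05483, 2024.

[10] N. Linial and N. Nisan, "Approximate inclusion-exclusion," *Combinatorica*, vol. 10, no. 4, pp. 349–365, 1990.

[11] J. Kahn, N. Linial, and A. Samorodnitsky, "Inclusion-exclusion: Exact and approximate," *Combinatorica*, vol. 16, no. 4, pp. 465–477, 1996.

[12] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka, "Bounds for small-error and zero-error quantum algorithms," in *Proc. IEEE FOCS*, 1999, pp. 358–368.

[13] R. de Wolf, "A note on quantum algorithms and the minimal degree of $\varepsilon$-error polynomials for symmetric functions," arXiv:0802.1816, 2008.

[14] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *Advances in Neural Information Processing Systems*, 2007.

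[15] M. Lazar, "Koopman operator learning for predictive control via Khatri-Rao kernel regression," arXiv:2606.02938, 2026.

[16] D. Sturzenegger, D. Gyalistras, V. Semeraro, M. Morari, and R. S. Smith, "BRCM Matlab toolbox: Model generation for model predictive building control," in *Proc. American Control Conference*, 2014.

[17] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.
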